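# A Short Proof of Coordinated Output Regulation for Heterogeneous Linear Systems under Dwell-Time Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Meng, Yang, Dimarogonas and Johansson on coordinated output regulation by a high-gain distributed observer. The setting is theirs. The agents satisfy observability, stabilizability, right-invertibility and invariant-zero conditions. The network switches among finitely many directed graphs with a positive dwell time, and it has a spanning tree rooted at the leader for a large enough share of the time. As their design tacitly requires, the tracking errors do not depend on the unobservable modes that it discards. We replace the piecewise Lyapunov function of the original proof by one eigenvalue inequality, obtained by evaluating the Riccati equation on an eigenvector. The controller is unchanged, and the required share of time is smaller. If the Riccati parameter does not exceed the real part of any nonzero Laplacian eigenvalue of any of the graphs, then every positive share suffices for a high enough gain.

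*Key words:* Coordinated output regulation; Switching topology; High-gain observer; Riccati equation

## 1 Introduction

A basic task in the control of multi-agent systems is to make different agents follow a reference that only some of them can measure. The usual solution gives each agent an observer driven by the outputs of its neighbors. When links fail, the estimation errors may grow, and this growth has to be weighed against the decay gained while the network is connected.

For a fixed graph, the analysis reduces to eigenvalues. The authors of [2] triangularize the Laplacian, which splits a network of identical agents into one small system per Laplacian eigenvalue. The author of [3] shows that a Riccati gain stabilizes all these systems when the eigenvalues have large enough real parts. Heterogeneous agents are treated in [4], where a high gain turns their differences into a small perturbation.

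For switching among stable and unstable linear systems, the authors of [5] multiply bounds on matrix exponentials, under conditions on the average dwell time and the activation times. Identical nonlinear agents over connected and disconnected graphs are studied in [6] with a hybrid Lyapunov function. Direct estimates of transition matrices are used for identical linear agents in [7], where the graphs are always connected, and in [8], where they are jointly connected and the links between followers are undirected.

The authors of [1] extend the design of [4] to agents with individual offsets and to directed graphs that may lose their spanning tree. Their proof, the only one of their theorem that we know, constructs a Lyapunov matrix for every graph. It then estimates the derivative of a network-wide quadratic form, once for connected and once for disconnected graphs, and bounds the jumps of this form at the switches.

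In this paper, we prove [1, Theorem 1] for the same controller without constructing a Lyapunov function. The Riccati identity used in [3] remains informative when a Laplacian eigenvalue is too small to guarantee stability: evaluated on an eigenvector, it bounds the rate of growth. One inequality therefore covers both kinds of graph. It is combined with the triangularization of [2] and the product estimate of [5], and the design itself is that of [1,4].

We keep the four assumptions of [1]. We also make explicit its tacit requirement that the tracking error be a function of the reduced state (Remark 1). Let $\kappa$ be the guaranteed ratio of connected to disconnected time, and let $\theta$ and $\mathcal P$ be the parameter and the solution of the Riccati equation. The condition in [1] is

$$\kappa\ge\frac{\alpha+4\max\{1,\theta\}\lambda_{\max}^2(\mathcal P)}{1-\alpha}\quad\text{for some }\alpha\in(0,1).\tag{1}$$

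Our proof needs only $1+\kappa>2\theta\lambda_{\max}^2(\mathcal P)$. If $\theta$ is at most the real part of every nonzero Laplacian eigenvalue, including those of the disconnected graphs, it needs only $\kappa>0$.

Sections 2 and 3 describe the network and the problem. Section 4 contains the design and the complete proof, in which Lemmas 3 and 4 replace the Lyapunov analysis of [1]. Section 5 treats two special cases, and Section 6 concludes.

## 2 Network Model

Consider a finite family $\{\overline G_k\}_{k\in\mathcal K}$ of weighted directed graphs on a leader $\nu_0$ and followers $\nu_1,\dots,\nu_n$. The weight $a_{ij}$ is positive if $\nu_i$ receives information from $\nu_j$, in which case $\nu_j$ is called a parent of $\nu_i$. Otherwise $a_{ij}=0$. There are no self-loops, and the leader has no parent. The grounded Laplacian $L_k=[l_{ij}]\in\mathbb R^{n\times n}$ of $\overline G_k$ has entries $l_{ii}=\sum_{j=0}^na_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$.

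The graph at time $t\ge t_0$ is $\overline G_{\sigma(t)}$. The signal $\sigma$ is constant on each interval $[t_\ell,t_{\ell+1})$, where $t_0<t_1<\cdots$.

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $^*$ for the conjugate transpose, and $\otimes$ for the Kronecker product.

## 3 Problem Formulation

### 3.1 Agent Dynamics

For $i=1,\dots,n$, the agent, its individual exosystem and the group exosystem are the real linear systems

$$\dot x_i=A_ix_i+B_iu_i,\qquad\dot\omega_i=S_i\omega_i,\qquad\dot x_0=A_0x_0,\tag{2}$$

with $x_i\in\mathbb R^{n_i}$, $\omega_i\in\mathbb R^{q_i}$ and $x_0\in\mathbb R^{n_0}$.

### 3.2 Control Architecture

Let $y_{di}=C_{di}x_i\in\mathbb R^{p_2}$ and $y_{d0}=C_0x_0$. Agent $\nu_i$ measures $y_{si}=C_{si}x_i+C_{wi}\omega_i\in\mathbb R^{p_1}$. From the network it obtains

$$\zeta_i=\sum_{j=0}^na_{ij}(t)(y_{di}-y_{dj}),\qquad\widehat\zeta_i=\sum_{j=0}^na_{ij}(t)(\widehat y_i-\widehat y_j),$$

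where $\widehat y_j$ is generated by the observer of $\nu_j$ and $\widehat y_0=0$.

### 3.3 Switching Topologies

Let $\mathcal K_c\neq\emptyset$ index the graphs that have a directed spanning tree rooted at $\nu_0$. We call these graphs connected, and put $\mathcal K_d=\mathcal K\setminus\mathcal K_c$.

**Assumption 1.** There is $\tau_d>0$ such that $t_{\ell+1}-t_\ell\ge\tau_d$ for all $\ell$.

**Assumption 2.** For a given $\kappa>0$ and some $\bar t_0\ge t_0$, the times $T^c(t)$ and $T^d(t)$ that $\sigma$ spends in $\mathcal K_c$ and $\mathcal K_d$ during $[\bar t_0,t)$ satisfy $T^c(t)\ge\kappa T^d(t)$ for every $t\ge\bar t_0$.

### 3.4 Control Objective

The aim is to drive the tracking errors

$$e_i=D_{si}x_i+D_{wi}\omega_i+D_0x_0\tag{3}$$

to zero from all initial conditions.

## 4 Coordinated Output Regulation with the Unified Observer

### 4.1 Redundant Modes

**Assumption 3.** For each $i$, the pairs $\left(A_i,\begin{bmatrix}C_{si}\\C_{di}\end{bmatrix}\right)$, $(S_i,C_{wi})$ and $(A_0,C_0)$ are observable.

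Regard (2) as one system with state $(x_i,\omega_i,x_0)$ and outputs $y_{si}$ and $e_{di}=y_{di}-y_{d0}$. Let $\mathcal N_i$ be its unobservable subspace. As in [1,4], we pass to the quotient by $\mathcal N_i$, which is an observable system.

The vectors $(x,0,0)$ form an invariant subspace, and by Assumption 3 it meets $\mathcal N_i$ only in zero. We can therefore choose coordinates in which the quotient map $W_i$ sends $(x,0,0)$ to $(x,0)$. The reduced state $\bar x_i=(\bar x_{i1},\bar x_{i2})=W_i(x_i,\omega_i,x_0)$ then satisfies

$$\dot{\bar x}_i=\bar A_i\bar x_i+\bar B_iu_i=\begin{bmatrix}A_i&\bar A_{i12}\\0&\bar A_{i22}\end{bmatrix}\bar x_i+\begin{bmatrix}B_i\\0\end{bmatrix}u_i,\qquad\begin{bmatrix}y_{si}\\e_{di}\end{bmatrix}=\bar C_i\bar x_i.\tag{4}$$

The matrix $\bar A_{i22}$ represents a quotient of $\operatorname{diag}(S_i,A_0)$, so each of its eigenvalues is an eigenvalue of $S_i$ or $A_0$.

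The design presupposes that (3) vanishes on $\mathcal N_i$. Equivalently, there is a matrix $\bar D_i$ such that

$$e_i=D_{si}\bar x_{i1}+\bar D_i\bar x_{i2}.\tag{5}$$

**Remark 1.** The regulator equations in [1] are written with $\bar D_i=[D_{wi}\ \ D_0]$. This matrix has the right size only when $\mathcal N_i=0$, and in that case (5) holds automatically, with this $\bar D_i$ for $W_i=I$. Condition (5) also gives the equations a meaning when modes are removed, and it cannot simply be omitted. Take one scalar agent linked to the leader, with

$$\dot x_1=u_1,\quad\dot\omega_1=\dot x_0=0,\quad y_{s1}=x_1-\omega_1,\quad e_{d1}=x_1-x_0,\quad e_1=x_1-\omega_1-x_0.$$

Assumptions 1–3 hold, as does Assumption 4 below. Adding the same nonzero constant to $x_1$, $\omega_1$ and $x_0$ shifts $e_1$ and changes no measurement, so no controller achieves regulation.

### 4.2 Regulated State Feedback Control Law

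**Assumption 4.** For each $i$, the pair $(A_i,B_i)$ is stabilizable, the triple $(A_i,B_i,D_{si})$ is right-invertible, and none of its invariant zeros with nonnegative real part is an eigenvalue of $S_i$ or $A_0$.

Thus the matrix

$$R_i(s)=\begin{bmatrix}A_i-sI&B_i\\D_{si}&0\end{bmatrix}$$

has full row rank at every eigenvalue $s$ of $\bar A_{i22}$ with $\operatorname{Re}s\ge0$. Let $\mathcal V_i$ be the real spectral subspace of $\bar A_{i22}$ for these eigenvalues. The regulator equations are

$$A_i\Pi_i+B_i\Gamma_i+\bar A_{i12}-\Pi_i\bar A_{i22}=0,\qquad D_{si}\Pi_i+\bar D_i=0.\tag{6}$$

Since Assumption 4 says nothing about decaying exosystem modes, we require (6) only on $\mathcal V_i$. Every exact solution, as used in [1], meets this requirement. The next lemma is classical [9,10], and we include its proof.

**Lemma 1.** *Let Assumptions 3 and 4 and relation (5) hold. Then there are real matrices $\Pi_i,\Gamma_i$ satisfying (6) on $\mathcal V_i$. Take any such pair and any $F_i$ that makes $A_i+B_iF_i$ Hurwitz. If*

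$$u_i=F_i\bar x_{i1}+(\Gamma_i-F_i\Pi_i)\bar x_{i2}+d_i,$$

*where $d_i$ is continuous and tends to zero, then $e_i(t)\to0$.*

**Proof.** We omit the index $i$. Choose a basis $v_1,v_2,\dots$ of the complexification of $\mathcal V$ such that $\bar A_{22}v_j=s_jv_j+w_j$ with $w_j\in\operatorname{span}(v_1,\dots,v_{j-1})$. Applied to $v_j$, the equations (6) read

$$R(s_j)\begin{bmatrix}\Pi v_j\\\Gamma v_j\end{bmatrix}=\begin{bmatrix}\Pi w_j-\bar A_{12}v_j\\-\bar Dv_j\end{bmatrix}.$$

They can be solved in turn because $R(s_j)$ is surjective. Extending $\Pi$ and $\Gamma$ linearly to the whole space and taking real parts gives a real solution on $\mathcal V$.

Now let $E_1,E_2$ be the two left-hand sides in (6), and put $z=\bar x_1-\Pi\bar x_2$. Then

$$\dot z=(A+BF)z+E_1\bar x_2+Bd,\qquad e=D_sz+E_2\bar x_2.$$

Both $E_1\bar x_2$ and $E_2\bar x_2$ tend to zero, since $\bar x_2(t)$ is a vector in $\mathcal V$ plus a decaying term. Hence $z\to0$ and $e\to0$. ∎

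### 4.3 Pseudo-identical Linear Transformation

Put $p=p_1+p_2$ and $\bar n=n_0+\max_i(n_i+q_i)$. Let $T_i$ have the block rows $\bar C_i,\bar C_i\bar A_i,\dots,\bar C_i\bar A_i^{\bar n-1}$. By observability, it has the left inverse $T_i^+=(T_i^{\mathsf T}T_i)^{-1}T_i^{\mathsf T}$. The vector $\chi_i=T_i\bar x_i$ satisfies

$$\dot\chi_i=(\mathcal A+\mathcal L_i)\chi_i+T_i\bar B_iu_i,\qquad y_{si}=\mathcal C_1\chi_i,\qquad e_{di}=\mathcal C_2\chi_i,\tag{7}$$

where

$$\mathcal A=\begin{bmatrix}0&I_{p(\bar n-1)}\\0&0\end{bmatrix},\qquad\mathcal L_i=\begin{bmatrix}0\\N_i\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}\mathcal C_1\\\mathcal C_2\end{bmatrix}=\begin{bmatrix}I_p&0\end{bmatrix}.$$

Here $N_i$ is any matrix with $N_iT_i=\bar C_i\bar A_i^{\bar n}$, for example $\bar C_i\bar A_i^{\bar n}T_i^+$.

### 4.4 Unified Observer

The choice of gain rests on a standard property of Laplacians.

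**Lemma 2.** *Every nonzero eigenvalue of $L_k$ has positive real part. If $k\in\mathcal K_c$, then zero is not an eigenvalue of $L_k$.*

**Proof.** By Gershgorin's theorem, every eigenvalue $\mu$ lies in a disc $|\mu-l_{ii}|\le l_{ii}$. This gives the first claim.

Let $k\in\mathcal K_c$, and suppose that $L_kv=0$ for a real $v\neq0$. We may assume that $\max_iv_i>0$. With $v_0=0$, we have $\sum_{j=0}^na_{ij}(v_i-v_j)=0$ for every follower $\nu_i$. So if the maximum is attained at a follower, it is attained at all its parents. Following the spanning tree back to $\nu_0$ gives $v_0>0$, a contradiction. ∎

We can therefore fix $\theta$ such that

$$0<\theta\le\operatorname{Re}\mu\quad\text{for every eigenvalue }\mu\text{ of every }L_k,\ k\in\mathcal K_c.\tag{8}$$

This includes every value of $\theta$ allowed in [1].

For an observable pair $(A,C)$, the equation $AP+PA^{\mathsf T}-PC^{\mathsf T}CP+I=0$ has exactly one symmetric positive definite solution [11, Ch. 12]. Hence there is a unique $\mathcal P=\mathcal P^{\mathsf T}>0$ with

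$$\mathcal A\mathcal P+\mathcal P\mathcal A^{\mathsf T}-2\mathcal P\left(\mathcal C_1^{\mathsf T}\mathcal C_1+\theta\,\mathcal C_2^{\mathsf T}\mathcal C_2\right)\mathcal P+I=0.\tag{9}$$

From now on, $\lambda=\lambda_{\max}(\mathcal P)$. For $\varepsilon\in(0,1]$, put $S(\varepsilon)=\operatorname{diag}(\varepsilon^{-1}I_p,\dots,\varepsilon^{-\bar n}I_p)$. The observer of [1] is

$$\dot{\widehat\chi}_i=(\mathcal A+\mathcal L_i)\widehat\chi_i+T_i\bar B_iu_i+S(\varepsilon)\mathcal P\mathcal C^{\mathsf T}\begin{bmatrix}y_{si}-\mathcal C_1\widehat\chi_i\\\zeta_i-\widehat\zeta_i\end{bmatrix},\qquad\widehat y_i=\mathcal C_2\widehat\chi_i.\tag{10}$$

Write $S=S(\varepsilon)$, and stack the scaled errors $\xi_i=S^{-1}(\chi_i-\widehat\chi_i)$ into a vector $\xi$. We have

$$\zeta_i-\widehat\zeta_i=\sum_{j=1}^nl_{ij}(t)\,\mathcal C_2(\chi_j-\widehat\chi_j),\qquad S^{-1}\mathcal AS=\varepsilon^{-1}\mathcal A,\qquad\mathcal CS=\varepsilon^{-1}\mathcal C.$$

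Subtracting (10) from (7) thus gives, for any inputs $u_i$,

$$\dot\xi=\left(\varepsilon^{-1}M_{\sigma(t)}+\Delta\right)\xi,\qquad M_k=I_n\otimes(\mathcal A-\mathcal P\mathcal C_1^{\mathsf T}\mathcal C_1)-L_k\otimes\mathcal P\mathcal C_2^{\mathsf T}\mathcal C_2.\tag{11}$$

The matrix $\Delta$ is block diagonal, with blocks $S^{-1}\mathcal L_iS=\mathcal L_i\,\varepsilon^{\bar n}S$. Since $\|\varepsilon^{\bar n}S\|=1$, we have $\|\Delta\|\le b:=\max_i\|\mathcal L_i\|$ for all $\varepsilon\in(0,1]$.

The following lemma is the key step.

**Lemma 3.** *Let (8) and (9) hold, and put $g=\theta\lambda$. Every eigenvalue of $M_k$ has real part at most*

$$r_k=\begin{cases}-\dfrac1{2\lambda},&k\in\mathcal K_c,\\[2mm]-\dfrac1{2\lambda}+g,&k\in\mathcal K_d.\end{cases}$$

**Proof.** Choose a complex matrix $U$ such that $U^{-1}L_kU$ is triangular. Conjugation by $U\otimes I$ makes $M_k$ block triangular, with diagonal blocks

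$$H(\mu)=\mathcal A-\mathcal P\mathcal C_1^{\mathsf T}\mathcal C_1-\mu\,\mathcal P\mathcal C_2^{\mathsf T}\mathcal C_2,$$

where $\mu$ runs over the eigenvalues of $L_k$. Equation (9) can be rewritten as

$$H(\mu)\mathcal P+\mathcal PH(\mu)^*=-I+2(\theta-\operatorname{Re}\mu)\,\mathcal P\mathcal C_2^{\mathsf T}\mathcal C_2\mathcal P.$$

Let $s$ be an eigenvalue of $H(\mu)$, and take $v$ with $v^*H(\mu)=sv^*$ and $v^*\mathcal Pv=1$. Multiplying by $v^*$ on the left and $v$ on the right gives

$$\operatorname{Re}s=-\tfrac12\|v\|^2+(\theta-\operatorname{Re}\mu)\,\|\mathcal C_2\mathcal Pv\|^2.$$

Since $\|v\|^2\ge1/\lambda$ and $\|\mathcal C_2\mathcal Pv\|^2\le v^*\mathcal P^2v\le\lambda$, we obtain

$$\operatorname{Re}s\le-\frac1{2\lambda}+\lambda\max\{\theta-\operatorname{Re}\mu,\,0\}.\tag{12}$$

This holds for every complex $\mu$. For an eigenvalue of $L_k$, the maximum is at most $\theta$ by Lemma 2, and it is zero for $k\in\mathcal K_c$ by (8). ∎

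**Lemma 4.** *Let Assumptions 1–3, (8) and (9) hold, and suppose that $1+\kappa>2\theta\lambda^2$. Then there is $\varepsilon^*\in(0,1]$ such that, for every $\varepsilon\in(0,\varepsilon^*]$, all the errors $\chi_i-\widehat\chi_i$ tend to zero exponentially.*

**Proof.** The condition on $\kappa$ says that

$$\gamma:=\frac1{2\lambda}-\frac g{1+\kappa}>0.$$

By Lemma 3 and the finiteness of $\mathcal K$, there is $c\ge1$ such that $\|e^{M_kh}\|\le c\,e^{(r_k+\gamma/2)h}$ for all $k$ and all $h\ge0$. The matrices $M_k$ do not involve $\varepsilon$, so neither does $c$.

Suppose that $\sigma=k$ on $[t',t'+h)$, and put $f(\tau)=e^{-(r_k+\gamma/2)\tau/\varepsilon}\|\xi(t'+\tau)\|$. Variation of constants in (11) gives $f(\tau)\le cf(0)+cb\int_0^\tau f$ for $0\le\tau\le h$. By Gronwall's inequality,

$$\|\xi(t'+h)\|\le c\exp\left[\left(\frac{r_k+\gamma/2}{\varepsilon}+cb\right)h\right]\|\xi(t')\|.\tag{13}$$

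Let $T=t-\bar t_0\ge0$. By Assumption 1, the switching instants cut $[\bar t_0,t]$ into at most $2+T/\tau_d$ pieces. By Assumption 2, $T^d(t)\le T/(1+\kappa)$, and so

$$\int_{\bar t_0}^tr_{\sigma(\tau)}\,d\tau=-\frac T{2\lambda}+g\,T^d(t)\le-\gamma T.$$

Multiplying (13) over the pieces yields

$$\|\xi(t)\|\le c^2\exp\left[-\left(\frac\gamma{2\varepsilon}-cb-\frac{\ln c}{\tau_d}\right)T\right]\|\xi(\bar t_0)\|.$$

Any $\varepsilon^*\in(0,1]$ with $2\varepsilon^*(cb+\tau_d^{-1}\ln c)<\gamma$ therefore has the stated property. ∎

**Remark 2.** The proof in [1] needs, for each disconnected graph, a matrix $P_k>0$ with $P_kL_k+L_k^{\mathsf T}P_k\ge0$. Its existence depends on the zero eigenvalue of $L_k$ being semisimple. Lemmas 3 and 4 use only the location of the eigenvalues, because the constant $c$ absorbs all Jordan blocks.

### 4.5 Main Result

With $F_i,\Pi_i,\Gamma_i$ as in Lemma 1, the controller of [1] is

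$$u_i=K_iT_i^+\widehat\chi_i,\qquad K_i=\begin{bmatrix}F_i&\Gamma_i-F_i\Pi_i\end{bmatrix}.\tag{14}$$

**Theorem 1.** *Consider the system (2)–(3) under Assumptions 1–4, with tracking errors of the form (5). Let $\theta$ and $\mathcal P$ satisfy (8) and (9), and suppose that*

$$1+\kappa>2\theta\lambda_{\max}^2(\mathcal P),\tag{15}$$

*as is the case whenever (1) holds. Then there is $\varepsilon^*\in(0,1]$ such that, for every $\varepsilon\in(0,\varepsilon^*]$ and all initial conditions, the observer (10) and the controller (14) give $\lim_{t\to\infty}e_i(t)=0$ for $i=1,\dots,n$.*

**Proof.** Condition (1) gives $\kappa>4\theta\lambda^2$, and hence (15). Take $\varepsilon^*$ from Lemma 4. The input (14) equals $K_i\bar x_i+d_i$, where $d_i=K_iT_i^+(\widehat\chi_i-\chi_i)$ is continuous and tends to zero. Lemma 1 now gives $e_i\to0$. ∎

## 5 Case Studies

The results of this section are by-products and are not needed for Theorem 1.

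### 5.1 Case I: $\theta$ is chosen from all the graphs

By Lemma 2, we can always choose $\theta$ so that

$$0<\theta\le\operatorname{Re}\mu\quad\text{for every nonzero eigenvalue }\mu\text{ of every }L_k,\ k\in\mathcal K.\tag{16}$$

The same choice is made in [6], where the connected intervals are required to be long enough on average. In the present setting it makes (15) unnecessary.

**Corollary 1.** *Let Assumptions 1–4 and relation (5) hold, with any $\kappa>0$. If $\theta$ and $\mathcal P$ satisfy (16) and (9), then the conclusion of Theorem 1 holds.*

**Proof.** Reorder the coordinates of $\mathbb R^{p\bar n}$ so that the first $p_1$ entries of all $\bar n$ blocks come first. Then

$$\mathcal A=\operatorname{diag}(\mathcal A_s,\mathcal A_d),\qquad\mathcal C_1=[\mathcal C_s\ \ 0],\qquad\mathcal C_2=[0\ \ \mathcal C_d],$$

where $(\mathcal A_s,\mathcal C_s)$ and $(\mathcal A_d,\mathcal C_d)$ are observable and $\mathcal A_d$ is nilpotent. Solving (9) separately on the two blocks gives a positive definite solution. By uniqueness, $\mathcal P=\operatorname{diag}(\mathcal P_s,\mathcal P_d)$, and so

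$$H(\mu)=\operatorname{diag}\left(\mathcal A_s-\mathcal P_s\mathcal C_s^{\mathsf T}\mathcal C_s,\ \mathcal A_d-\mu\,\mathcal P_d\mathcal C_d^{\mathsf T}\mathcal C_d\right).$$

The first block is Hurwitz, because $H(\theta)$ is Hurwitz by (12). The second block is nilpotent at $\mu=0$. For each nonzero eigenvalue $\mu$ of any $L_k$, the matrix $H(\mu)$ is Hurwitz by (12) and (16).

Thus no $M_k$ has an eigenvalue with positive real part, and Lemma 3 holds with $g=1/(2\lambda)$. The proofs of Lemma 4 and Theorem 1 then apply with $\gamma=\kappa/(2\lambda(1+\kappa))>0$. ∎

### 5.2 Case II: a periodic network

The simulations in [1, Section 6] use $p_2=1$, $\theta=0.1$ and a switching signal of period 20. Three connected graphs are active for a total of 18 time units, and their Laplacian eigenvalues lie in $\{1,(3\pm\sqrt5)/2\}$. The empty graph is active for the other 2 units. Hence (16) holds, and Assumption 2 holds exactly for $0<\kappa\le9$.

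Since $H(0)$ has the eigenvalue zero, (12) gives $2\theta\lambda^2\ge1$. Condition (1) would therefore require $\kappa>4\lambda^2\ge20$, so it does not cover this switching signal. Corollary 1 does cover it, for all sufficiently small $\varepsilon$. We make no claim about the particular value $\varepsilon=0.2$ used in those simulations.

## 6 Conclusions

This paper proved the coordinated output regulation theorem of [1] from one eigenvalue inequality and a product of exponential bounds. Under Assumptions 1–4, and for tracking errors that are functions of the reduced states, the original controller works at sufficiently high gain whenever $1+\kappa>2\theta\lambda_{\max}^2(\mathcal P)$. It works for every $\kappa>0$ when $\theta$ satisfies (16). The finiteness of the graph family and the positive dwell time remain in use, and the admissible range of $\varepsilon$ depends on the agents, the graphs, $\theta$, $\tau_d$ and $\kappa$.

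## References

[1] Z. Meng, T. Yang, D. V. Dimarogonas, K. H. Johansson, Coordinated output regulation of heterogeneous linear systems under switching topologies, arXiv:1402.2583 (2014).

[2] J. A. Fax, R. M. Murray, Information flow and cooperative control of vehicle formations, IEEE Transactions on Automatic Control 49 (2004) 1465–1476.

[3] S. E. Tuna, LQR-based coupling gain for synchronization of linear systems, arXiv:0801.3390 (2008).

[4] H. F. Grip, T. Yang, A. Saberi, A. A. Stoorvogel, Output synchronization for heterogeneous networks of non-introspective agents, Automatica 48 (2012) 2444–2453.

[5] G. Zhai, B. Hu, K. Yasuda, A. N. Michel, Stability analysis of switched systems with stable and unstable subsystems: an average dwell time approach, International Journal of Systems Science 32 (2001) 1055–1061.

[6] G. Casadei, L. Marconi, A. Isidori, About synchronization of homogeneous nonlinear agents over switching networks, arXiv:1409.4234 (2014).

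[7] C. J. Ong, I. Canyakmaz, Consensus of homogeneous agents with general linear dynamics under switching communication networks, arXiv:2201.07532 (2022).

[8] Y. Chen, T. Liu, J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975 (2026).

[9] B. A. Francis, The linear multivariable regulator problem, SIAM Journal on Control and Optimization 15 (1977) 486–505.

[10] J. Huang, Nonlinear Output Regulation: Theory and Applications, SIAM, 2004, Chapter 1.

[11] W. M. Wonham, Linear Multivariable Control: A Geometric Approach, 3rd ed., Springer, 1985.
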